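\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ilp}{A\vec{x}=\vec{b}}
\newcommand{\GG}{\mathcal{G}[\ilp]}
\newcommand{\sol}{\mathit{sol}}

\title{On the Path-Width of ILP Solution Graphs:\\ A Short Proof via Hall's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enea, Habermehl, Inverso and Parlato encode the non-negative integer solutions of a system $\ilp$ as labelled graphs. They prove that, if the system has $n$ variables, every solution has an encoding of path-width at most $2n$. We give a short proof of this theorem that also lowers the bound to $n$, which is optimal as a function of $n$. A variable of value $s$ is represented by cutting the unit interval into $s$ equal pieces. One line of counting and Hall's marriage theorem then show that edges are needed only between pieces that overlap. The same intervals yield a finite automaton for the set of solutions.
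\end{abstract}

\section{Introduction}

Madhusudan and Parlato~\cite{MP} identified a common reason for the decidability of emptiness in several classes of automata with stacks and queues. The runs of these automata can be drawn as graphs, in the manner of nested words~\cite{AM}. The graphs are definable in monadic second-order logic and have bounded tree-width, so Seese's theorem~\cite{Seese} decides whether one exists.

Enea, Habermehl, Inverso and Parlato~\cite{EHIP,EHIPj} carried this principle over to \emph{integer linear programming} (ILP), the problem of solving $\ilp$ in non-negative integers. Their graphs record a solution in unary, and each edge cancels a positive unit of some equation against a negative one. First-order logic (FO) suffices to define these graphs. The difficult step, and their main theorem, is that for every solution the edges can be chosen so that the path-width is at most $2n$, where $n$ is the number of variables \cite[Lemma~1 and Theorem~2]{EHIP}.

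The proof in~\cite{EHIP} produces the vertices in rounds, using an algorithm with two families of counters, and establishes an invariant of the counters by induction. It then rounds fractional numbers of unmatched edges to integers, subject to three conditions that tie together different variables and consecutive rounds. A second induction builds the edges, and a final step passes from $\vec b=\vec 0$ to general $\vec b$.

Our \textbf{first contribution} is a proof that needs none of these steps. We fix the path-decomposition before choosing any edge: the $s_i$ vertices of the $i$-th variable are the $s_i$ equal pieces of $[0,1)$, and a bag consists of the pieces containing a given point. It remains to match the positive and negative units of each equation along overlapping pieces. Hall's condition for this matching follows from the equation itself, multiplied by the length of a subset of $[0,1)$. Hall's theorem is the only result that the proof invokes.

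Our \textbf{second contribution} is the exact bound in terms of $n$. The proof gives path-width at most $n$ in place of $2n$. When $\vec b=\vec 0$ it gives $n-1$ in place of the $2n-1$ of~\cite{EHIP}. For every $n\geq 1$, both new bounds are attained.

The counter algorithm is used a second time in~\cite{EHIP}, to obtain a finite automaton whose Parikh image is the set of solutions. As a \textbf{last contribution}, we derive this consequence directly from the intervals.

\medskip\noindent
\textbf{Organization of the paper.}
Sec.~\ref{sec:prelim} fixes notation, and Sec.~\ref{sec:graphs} recalls the graphs of~\cite{EHIP}. The new proof is that of Lemma~\ref{lem:main} in Sec.~\ref{sec:pw}, which also contains the lower bounds. Sec.~\ref{sec:automata} treats the automaton, and Sec.~\ref{sec:conclusion} closes with a question.

\medskip\noindent
\textbf{Related Work.}
The graph representation, its FO-definability, the application to decidability and the automaton are all due to Enea et al.~\cite{EHIP}. So is the idea of introducing the vertices of each variable at a rate proportional to its value, which is what their counters achieve. Our comparison is with the proof in~\cite{EHIP}. The journal version~\cite{EHIPj} states the same bound $2n$, and we know of no later simplification or improvement.

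The link between path-width and interval graphs is classical; see~\cite{Bodlaender}. Matchings and flows are also a standard way to make a proportional allocation integral, as in just-in-time sequencing~\cite{SY} and proportionate fair scheduling~\cite{BCPV}. Closest to our argument is Knuth's two-way rounding~\cite{Knuth}, which uses a flow network whose arcs join overlapping half-open intervals. Prakash and Nimbhorkar~\cite{PN} combine intervals of agent-dependent length with Hall's theorem in fair division. What we add is the observation that this technique applies to solution graphs, with one family of intervals serving all the equations. Finally, orderings of the columns of $A$ with bounded partial sums, as in Sec.~\ref{sec:automata}, can also be obtained from the Steinitz lemma~\cite{EW}.

\section{Preliminaries}\label{sec:prelim}

For integers $i\le j$, we write $[i,j]=\{i,\ldots,j\}$. The notation $[\alpha,\beta)$ always stands for a half-open interval of reals. Graphs are finite and undirected, and may have parallel edges.

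\medskip\noindent
\textbf{Path-width:}
A \emph{path-decomposition} of a graph is a sequence of vertex sets, called \emph{bags}, such that the bags containing any given vertex form a non-empty consecutive block, and the two ends of any edge share a bag. Its \emph{width} is one less than the maximum size of a bag. The \emph{path-width} of the graph is the minimum width of a path-decomposition. \emph{Tree-width} is defined likewise, with the bags arranged on a tree and subtrees in place of blocks, so it never exceeds path-width.

\medskip\noindent
\textbf{Matchings:}
We write $N(X)$ for the set of neighbours of a set $X$ of vertices.

\begin{theorem}[Hall~\cite{Hall}]\label{thm:hall}
A bipartite graph with sides $P$ and $Q$ of equal size has a perfect matching if $|X|\le |N(X)|$ for all $X\subseteq P$.
\end{theorem}

\noindent
\textbf{Integer Linear Programming:}
An \emph{instance} is a system $\ilp$ with $A=(a_{j,i})\in\mathbb Z^{m\times n}$, $\vec b\in\mathbb Z^m$ and $n\ge1$. A \emph{solution} is a vector $\vec s=(s_1,\ldots,s_n)$ of non-negative integers with $A\vec s=\vec b$, and the instance is \emph{feasible} if it has one. Throughout, we put $a_{j,0}=-b_j$ and $s_0=1$. The $j$-th equation then reads $\sum_{i=0}^n a_{j,i}s_i=0$, or equivalently, with $i$ ranging over $[0,n]$,
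\begin{equation}\label{eq:balance}
\sum_{i:\,a_{j,i}>0}|a_{j,i}|\,s_i\;=\;\sum_{i:\,a_{j,i}<0}|a_{j,i}|\,s_i .
\end{equation}

\section{Graph representation of solutions}\label{sec:graphs}

A graph for $\vec s$ has $s_i$ vertices labelled $i$. Each of them accounts for $|a_{j,i}|$ units on one side of~\eqref{eq:balance}, and the edges labelled $j$ pair the units on the left with those on the right.

\begin{definition}[\cite{EHIP}]\label{def:graphs}
The class $\GG$ consists of the graphs $G$ with vertices partitioned into $V_0,\ldots,V_n$ and edges partitioned into $E_1,\ldots,E_m$ (empty parts are allowed) such that $|V_0|=1$ and, for each $j\in[1,m]$:
\begin{enumerate}
\item every edge of $E_j$ joins some $V_i$ with $a_{j,i}>0$ to some $V_{i'}$ with $a_{j,i'}<0$;
\item for each $i\in[0,n]$, every vertex of $V_i$ lies on exactly $|a_{j,i}|$ edges of $E_j$.
\end{enumerate}
We say that $G$ \emph{represents} the vector $\sol(G)=(|V_1|,\ldots,|V_n|)$.
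\end{definition}

The next two observations come from~\cite{EHIP}. Neither is used in the proof of Lemma~\ref{lem:main}.

\begin{proposition}\label{prop:sound}
If $G\in\GG$, then $\sol(G)$ is a solution of $\ilp$.
\end{proposition}
\begin{proof}
For $\vec s=\sol(G)$, both sides of~\eqref{eq:balance} count the edges of $E_j$.
\end{proof}

Let $\Delta$ be the largest absolute value of an entry of $A$ or $\vec b$. We regard a graph of $\GG$ as a logical structure with unary relations $V_i$ and binary relations $E_j^k$ for $1\le k\le\Delta$, where $E_j^k(u,v)$ means that exactly $k$ edges of $E_j$ join $u$ and $v$.

\begin{proposition}\label{prop:fo}
From $\ilp$ one can compute an FO sentence $\Phi[\ilp]$ whose finite models are the graphs of $\GG$.
\end{proposition}
\begin{proof}
The sentence says that the $V_i$ partition the universe and that $|V_0|=1$. For each $j$, it says that the relations $E_j^k$ are symmetric, are pairwise disjoint, and respect condition~1. Condition~2 for $v\in V_i$ is a finite disjunction, over the tuples of non-negative integers $(d_k)$ with $\sum_k k\,d_k=|a_{j,i}|$, of the FO statement that $v$ has exactly $d_k$ neighbours in $E_j^k$ for every $k$.
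\end{proof}

\section{Bounded Path-width}\label{sec:pw}

We now show that a bag never needs two vertices with the same label.

\begin{lemma}\label{lem:main}
Every solution $\vec s$ of $\ilp$ is represented by a graph in $\GG$ that has a path-decomposition with at most one vertex of each of $V_0,\ldots,V_n$ in every bag.
\end{lemma}

\begin{proof}
\emph{Vertices.} For $i\in[0,n]$, let $V_i$ consist of $s_i$ new vertices, and give the $k$-th of them, $v$, the interval $I_v=[\frac{k-1}{s_i},\frac{k}{s_i})$. The intervals of a non-empty $V_i$ thus partition $[0,1)$.

\smallskip
\emph{Bags.} Take the bags $B_t=\{v\mid t\in I_v\}$, where $t$ runs through the left endpoints of the intervals in increasing order. Each bag has at most one vertex of each $V_i$, and each vertex lies in a non-empty consecutive block of bags. If two intervals meet, both contain the larger of their left endpoints, so their vertices share a bag. It therefore suffices to satisfy Definition~\ref{def:graphs} using only edges between vertices whose intervals meet.

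\smallskip
\emph{Edges.} Fix $j\in[1,m]$. Attach $|a_{j,i}|$ half-edges to every vertex of $V_i$, and call them positive or negative according to the sign of $a_{j,i}$. By~\eqref{eq:balance}, there are equally many of each sign. Each half-edge inherits the interval of its vertex. Form a bipartite graph in which a positive and a negative half-edge are neighbours if their intervals meet.

Let $X$ be a set of positive half-edges, let $U$ be the union of their intervals, and let $\lambda$ be the total length of $U$. Among the intervals of $V_i$, at most $\lambda s_i$ lie inside $U$, because they are disjoint and have length $1/s_i$. At least $\lambda s_i$ of them meet $U$, because those that do cover $U$. (Both counts are trivial if $s_i=0$.) Hence, by~\eqref{eq:balance},
\[
|X|\;\le\;\sum_{i:\,a_{j,i}>0}|a_{j,i}|\,\lambda s_i\;=\;\sum_{i:\,a_{j,i}<0}|a_{j,i}|\,\lambda s_i\;\le\;|N(X)|.
\]
Theorem~\ref{thm:hall} gives a perfect matching. Joining each matched pair of half-edges into an edge yields the required $E_j$.
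\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.75cm,y=0.8cm]
\foreach \k in {1,...,5}{
  \draw (3*\k-3,2) rectangle (3*\k,2.7);
  \node at (3*\k-1.5,2.35) {$u_{\k}$};}
\foreach \k in {1,...,3}{
  \draw (5*\k-5,1) rectangle (5*\k,1.7);
  \node at (5*\k-2.5,1.35) {$v_{\k}$};}
\draw (0,0) rectangle (15,0.7);
\node at (7.5,0.35) {$w$};
\node at (-0.7,2.35) {$V_1$};
\node at (-0.7,1.35) {$V_2$};
\node at (-0.7,0.35) {$V_3$};
\foreach \p/\lab in {0/0,3/{\frac15},5/{\frac13},6/{\frac25},9/{\frac35},10/{\frac23},12/{\frac45},15/1}{
  \draw (\p,0) -- (\p,-0.15) node[below] {$\lab$};}
\end{tikzpicture}
\caption{The intervals for $\vec s=(5,3,1)$, with $V_0$ left out.}
\label{fig:intervals}
\end{figure}

\begin{example}
The running example of~\cite{EHIP} is the solution $(5,3,1)$ of $-2x_1+3x_2+x_3=0$ and $x_1-2x_2+x_3=0$. With the intervals of Figure~\ref{fig:intervals}, one choice of edges is
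\begin{align*}
E_1&:\quad u_1v_1,\ u_1v_1,\ u_2v_1,\ u_2v_2,\ u_3v_2,\ u_3w,\ u_4v_2,\ u_4v_3,\ u_5v_3,\ u_5v_3;\\
E_2&:\quad u_1v_1,\ u_2v_1,\ u_3v_2,\ wv_2,\ u_4v_3,\ u_5v_3.
\end{align*}
Apart from the isolated vertex of $V_0$, the seven bags consist of $w$ together with, in turn, $\{u_1,v_1\}$, $\{u_2,v_1\}$, $\{u_2,v_2\}$, $\{u_3,v_2\}$, $\{u_4,v_2\}$, $\{u_4,v_3\}$ and $\{u_5,v_3\}$.
\end{example}

The main theorem of~\cite{EHIP} follows, with $n$ in place of $2n$.

\begin{theorem}\label{thm:main}
Let $\ilp$ be an instance with $n$ variables. Every solution is represented by a graph in $\GG$ of path-width at most $n$, and at most $n-1$ if $\vec b=\vec 0$. In particular, the instance is feasible if and only if $\GG$ contains a graph of path-width at most $n$.
\end{theorem}
\begin{proof}
The bags of Lemma~\ref{lem:main} have at most $n+1$ vertices. If $\vec b=\vec 0$, the vertex of $V_0$ is isolated, so we may remove it from all bags and append a bag containing it alone. The ``if'' part of the last statement is Proposition~\ref{prop:sound}.
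\end{proof}

\begin{corollary}
An instance $\ilp$ with $n$ variables is feasible if and only if $\Phi[\ilp]$ has a finite model of path-width at most $n$. The same holds for tree-width.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Propositions~\ref{prop:sound} and~\ref{prop:fo}.
\end{proof}

By Seese's theorem~\cite{Seese}, given $k$ and a monadic second-order sentence over labelled graphs, one can decide whether the sentence has a finite model of tree-width at most $k$. As in~\cite{EHIP}, the corollary therefore implies that ILP feasibility is decidable.

Neither bound of Theorem~\ref{thm:main} can be lowered.

\begin{proposition}\label{prop:tight}
For every $n\ge1$, there is a feasible instance with $n$ variables all of whose graphs have path-width $n$. There is also an instance with $n$ variables and $\vec b=\vec 0$ that has a solution represented only by graphs of path-width $n-1$.
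\end{proposition}
\begin{proof}
Take the equations $x_i-x_{i'}=0$ for $1\le i<i'\le n$, and $x_i=1$ for $i\in[1,n]$. The only solution is $(1,\ldots,1)$. Every $V_i$ is then a singleton and every equation forces one edge, so the graph is the complete graph $K_{n+1}$. If we replace each equation $x_i=1$ by $0=0$, the same solution forces $K_n$ together with an isolated vertex. Finally, $K_r$ has path-width $r-1$: in any path-decomposition, the last bag that introduces a new vertex must contain all $r$ vertices.
\end{proof}

\section{Automata construction}\label{sec:automata}

The automaton of~\cite{EHIP} adds up columns one at a time and stores the partial sum, which must stay in a bounded range. We show that reading our intervals from left to right keeps it there. Write $A_i=(a_{j,i})_{j\in[1,m]}$ for $i\in[0,n]$, and fix any integers $M_j\ge\sum_{i=0}^n|a_{j,i}|$. The threshold $2n\max_i|a_{j,i}|$ of~\cite{EHIP} is one such choice, provided that the maximum includes $i=0$.

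\begin{definition}
The automaton $\mathcal A$ has alphabet $\{x_0,\ldots,x_n\}$. Its states are the pairs $(f,\vec r)\in\{0,1\}\times\mathbb Z^m$ with $|r_j|\le M_j$ for all $j$. The initial state is $(0,\vec 0)$ and the only final state is $(1,\vec 0)$. Whenever both ends are states, it has the transitions
\[
(0,\vec r)\xrightarrow{\,x_0\,}(1,\vec r+A_0)
\qquad\text{and}\qquad
(f,\vec r)\xrightarrow{\,x_i\,}(f,\vec r+A_i)\quad\text{for } i\in[1,n].
\]
\end{definition}

An accepted word contains $x_0$ exactly once. Its \emph{Parikh vector} lists the numbers of occurrences of $x_1,\ldots,x_n$.

\begin{theorem}
The Parikh vectors of the words accepted by $\mathcal A$ are exactly the solutions of $\ilp$.
\end{theorem}
\begin{proof}
If an accepted word has Parikh vector $\vec s$, then $A_0+A\vec s=\vec 0$, so $\vec s$ is a solution.

Conversely, let $\vec s$ be a solution. Sort the vertices in the proof of Lemma~\ref{lem:main} by left endpoint, breaking ties arbitrarily, and write $x_i$ for each vertex of $V_i$. Consider a non-empty prefix of this word. Let $t$ be the left endpoint of its last vertex, and let $c_i$ count its letters $x_i$. The prefix includes every vertex with left endpoint below $t$ and none with left endpoint above $t$, so $ts_i\le c_i\le ts_i+1$. Since $\sum_{i=0}^n a_{j,i}s_i=0$,
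\[
\Bigl|\sum_{i=0}^n a_{j,i}c_i\Bigr|=\Bigl|\sum_{i=0}^n a_{j,i}(c_i-ts_i)\Bigr|\le M_j .
\]
Thus $\mathcal A$ can read the whole word, and it ends in $(1,\vec 0)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The path-width theorem for ILP reduces to one application of Hall's theorem per equation, and this yields the optimal bound in terms of the number of variables. The bags of Lemma~\ref{lem:main} depend only on the vector $\vec s$. They accommodate every linear equation with integer coefficients that $\vec s$ satisfies, which explains why the number $m$ of equations does not appear in the bound. The instances of Proposition~\ref{prop:tight} have quadratically many equations, and we leave open the best bound as a function of both $n$ and $m$.

\end{document}
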